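# Sharp Traffic-Independent Bounds on Non-Offloading States in Task Offloading with Firm Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station holds tasks with firm deadlines of at most $N$ slots. In each slot it can process one task with probability $\mu$, and it can offload tasks to a visiting agent with probability $p_a$. Doan et al. showed that an optimal policy always offloads down to a *reduced state*, of which there are $4^{N+o(N)}$. We determine how far this reduction can be improved without using the arrival law, for fixed costs, fixed $\mu,p_a\in(0,1)$, and horizons of at least $N$ slots. We identify the smallest set that can replace the reduced states and test membership in it with $O(N^2)$ arithmetic operations. The set has $\gamma^{N+o(N)}$ elements, where $\gamma<4$ is explicit and does not depend on the costs. The largest backlog in it has a phase transition at $\mu+p_a=1$. Up to $O(1)$, this backlog is $\beta N-\frac{3}{2\alpha}\log N$ below the transition, $N-\log_2\log N$ at it, and $N$ above it, with explicit $\alpha$ and $\beta<1$. These asymptotics are attained whenever all arriving tasks have deadline $N$ and the load is below $\mu$.

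***Index terms:*** Task offloading, firm deadlines, dynamic programming, state space reduction, large deviations.

## I. Introduction

In mobile edge computing, a base station (BS) processes user tasks close to where they are generated, and passes the work it cannot finish to a remote server. If that server is reachable only through an autonomous mobile agent (AMA) that visits at random, each visit forces a choice. A task that is offloaded has a known cost. A task that is kept may be processed for free, or may expire before the AMA returns.

### A. Related Works

*1) State Reduction in Task Offloading:* Doan et al. [1], extending [2], formulate this problem as a dynamic program (DP) on an infinite state space. They observe that at most $t$ tasks can be processed in $t$ slots, so any excess should be offloaded. The states with no excess are called reduced, and they are counted by the Catalan number. Their policy first offloads down to a reduced state and then consults the DP. We know of no earlier tightening of this step.

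Related decisions arise in the disposal of excess inventory [3] and the clearance of perishable goods [4], [5], where comparing marginal costs is a standard tool. Stopping problems in which one may act only at random times are studied in [6].

*2) Extremes of Branching Random Walks:* The extreme particle of a branching random walk with bounded steps has three regimes. Its deviation from linear motion is logarithmic with a factor $3/2$ [7], [8], of order $\log\log n$ [9], or bounded [7], [10]. The factor $3/2$ originates in [11] and also appears in free boundary problems [12]. Our Theorem 2 has the same three regimes, with $1/(1-p_a)$ in the role of the mean number of offspring. Our recursion is a different one, and we prove the theorem directly. We borrow the exponential tilting, ballot estimates, cyclic rotation, and curved barriers of that literature.

### B. Motivation, Novelty, and Main Contributions

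The reduction in [1] uses only the fact that certain tasks cannot be processed in time. Other tasks can be processed in time, but with so small a probability that keeping them is never optimal. We ask exactly which states can remain after an optimal decision. Throughout, the costs and $\mu,p_a\in(0,1)$ are fixed, and the horizon is at least $N$.

- We define *retainable* states by a recursion that does not involve arrivals. Every non-offloading state is retainable, for every arrival law, and no smaller set has this property (Theorem 1).
- We find, up to an additive constant, the best possible right-hand sides for the inequalities that define reduced states. We also give an exact condition under which none of those inequalities can be improved (Theorem 2).
- We compute the exponential growth rate $\gamma$ of the number of retainable states. It is always less than the Catalan rate 4 (Theorem 3).
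- Both asymptotic bounds are attained when arriving tasks share the deadline $N$ and the load is below $\mu$ (Corollary 1).

These results concern the states that an exactly optimal policy can leave behind. They are not lower bounds on running time.

### C. Organization and Notation

Sections II and III give the model and the DP. Section IV introduces retainable states, and Section V states their asymptotic properties. Section VI evaluates the formulas, and Section VII concludes. The proofs are in the Appendix. Logarithms are natural unless a base is shown, and $z^+=\max(z,0)$. Implied constants may depend on $\mu$, $p_a$, and the costs.

## II. System Model

### A. System Components

We use the model of [1]. The state is $\mathbf s=(n_1,\dots,n_N)\in\mathbb N^N$, where $n_i$ counts the tasks with deadline $i$. The initial state is arbitrary. Each slot consists of four events, in this order.

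1. **Offloading.** The AMA is present with probability $p_a$. If it is, the BS may offload any number of its most imminent tasks, at cost $C_o>0$ each.
2. **Deadline shifting.** Tasks with deadline 1 expire, at cost $C_p>C_o$ each. All other deadlines fall by one.
3. **Arrival.** A random vector of new tasks, with a fixed law of finite mean, is added.
4. **Local processing.** With probability $\mu$, the most imminent task, if there is one, is processed at no cost.

All these random events are independent. The main model of [1] has at most one arrival per slot, and we also allow bulk arrivals. We say that the traffic has a *common deadline* if every new task has deadline $N$. Its *load* is the mean number of arrivals per slot. We write
$$q=1-p_a,\qquad \ell=\log(1/q),\qquad \kappa=C_p-C_o .$$

### B. Operations on States

Let $\bar{\mathbf s}_L$ be $\mathbf s$ without its $L$ most imminent tasks, or $\mathbf 0$ if it has fewer than $L$. Put $\mathbf s^-=\bar{\mathbf s}_1$ and $\sigma\mathbf s=(n_2,\dots,n_N,0)$. A task with deadline $i$ has $i-1$ processing opportunities. Thus
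$$x_t=x_t(\mathbf s)=\sum_{i\le t+1}n_i$$
counts the tasks that have at most $t$ opportunities.

## III. Dynamic Programming Formulation

Let $J_T(\mathbf s)$ be the minimum expected cost over $T$ slots. Let $J^A_T$ and $\bar J_T$ be the same cost given that the AMA is present or absent, respectively, in the first slot. All three vanish for $T=0$. If $\mathbf s'$ is the random successor of $\mathbf s$ when nothing is offloaded, then
$$\begin{aligned}
\bar J_T(\mathbf s)&=C_pn_1+\mathbb E\,J_{T-1}(\mathbf s'),\\
J^A_T(\mathbf s)&=\min_L\{LC_o+\bar J_T(\bar{\mathbf s}_L)\},\\
J_T(\mathbf s)&=p_aJ_T^A(\mathbf s)+q\bar J_T(\mathbf s).
\end{aligned}\tag{1}$$

In line with [1, Proposition 2], ties are resolved in favor of offloading, so the optimal decision is the largest minimizer in (1). A state is *non-offloading* if this decision is 0. Let $\mathbb U_{N,T}$ be the set of non-offloading states. These are exactly the states that an optimal decision can leave behind.

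We take $T\ge N$, since tasks with deadlines beyond the horizon never incur a cost. In our notation, the reduction of [1] says that every non-offloading state is *reduced*:
$$x_t\le t\qquad(0\le t\le N-1).\tag{2}$$
There are $\binom{2N}{N}/(N+1)$ reduced states [1, Lemma 1].

## IV. Retainable State Space

### A. Definition and Basic Properties

The following quantity measures the saving from keeping the most imminent task, rather than offloading it, when no tasks arrive.

**Definition 1.** *Let $\phi(z)=\max(z,qz)=qz+p_az^+$. Set $W(\mathbf 0)=C_o$, and set $W(\mathbf s)=-\kappa$ if $n_1>0$. For all other states, set*
$$W(\mathbf s)=\mu\,\phi\big(W(\sigma\mathbf s^-)\big)+(1-\mu)\,\phi\big(W(\sigma\mathbf s)\big).\tag{3}$$
*A state is retainable if $W(\mathbf s)>0$. The set of retainable states in $\mathbb N^N$ is denoted by $\mathbb K_N$.*

The function $\phi$ reflects that a negative saving is suffered only if the AMA is absent.

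Let $S_t$ be the number of slots, among the first $t$, in which local processing is available. Let
$$\tau=\min\{t\ge0:S_t<x_t\}\in\{0,\dots,N-1,\infty\}.$$
This is the slot of the first expiration when there are no arrivals and no offloading. We put $q^\infty=0$.

**Lemma 1.**

1. *We have $-\kappa\le W\le C_o$. If $x_t(\mathbf s)\le x_t(\tilde{\mathbf s})$ for all $t$, then $W(\mathbf s)\ge W(\tilde{\mathbf s})$.*
2. *We have $W(\mathbf s)\le C_o\,\mathbb P(\tau=\infty)-\kappa\,\mathbb E q^\tau$.*
3. *For every stopping time $\zeta\le\tau$ of $(S_t)$ with values in $\{0,\dots,N-1,\infty\}$,*
$$W(\mathbf s)\ge C_o\,\mathbb P(\zeta=\infty)-\kappa\,\mathbb E[q^{\tau-\zeta};\zeta<\infty].$$

*Proof:* See Appendix A.

By part 2, every retainable state is reduced.

### B. Optimality of the Reduction

**Theorem 1.** *Let $T\ge N$.*

1. *For every arrival law, $\mathbb U_{N,T}\subseteq\mathbb K_N$.*
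2. *If there are no arrivals, then $\mathbb U_{N,T}=\mathbb K_N$.*
3. *Consider common-deadline traffic with a fixed batch-size law and load less than $\mu$. There is an integer $r$, independent of $N$ and $T$, such that $\mathbb U_{N,T}\supseteq\mathbb K'_{N-r}$ for $N>r$. Here $\mathbb K'$ is the retainable set for the costs $C_o/2$ and $C_p-C_o/2$, with its states padded by zeros.*

*Proof:* See Appendix B.

The first step of the policy in [1] can therefore continue until the state is retainable, and decisions need to be tabulated only on $\mathbb K_N$. From a reduced state, (3) involves $O(N^2)$ states, one for each number of removals and shifts. The stronger step thus takes $O(N^2)$ arithmetic operations. By part 2, no rule that ignores the arrival law can exclude a further state.

**Example 1.** Take $\mu=0.3$, $p_a=0.4$, $C_o=1$, $C_p=4$, and $N=5$, as in [1, Table III(b)]. For a single task with deadline 2, 3, or 4, the values of $W$ are $-0.96$, $-0.1032$, and about $0.257$. For two tasks with deadline 5, $W\approx-0.095$. By Lemma 1, only three of the 42 reduced states are retainable: $\mathbf 0$, $(0,0,0,1,0)$, and $(0,0,0,0,1)$. □

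## V. Properties of the Retainable State Space

We use the standard functions
$$\Lambda(\theta)=\log(1-\mu+\mu e^\theta),\qquad I(v)=v\log\frac v\mu+(1-v)\log\frac{1-v}{1-\mu}.$$

### A. Largest Retainable Backlog

Let $W_n(m)$ be the value of $W$ for $m$ tasks with $n$ opportunities each, with $W_n(m)=C_o$ for $m\le0$. Define
$$b_n=\max\{m:W_n(m)>0\}.$$
By Lemma 1 and Theorem 1, the inequalities (2) can be replaced by $x_t\le b_t$. No smaller integer than $b_t$ is valid for all arrival laws.

**Theorem 2.** *As $n\to\infty$, the following hold.*

1. *If $\mu+p_a<1$, let $\beta\in(\mu,1)$ solve $I(\beta)=\ell$, and let $\alpha=I'(\beta)$. Then*
$$b_n=\beta n-\frac3{2\alpha}\log n+O(1).$$
2. *If $\mu+p_a=1$, then $b_n=n-\log_2\log n+O(1)$.*
3. *If $\mu+p_a>1$, then $n-b_n$ is eventually constant.*

*Moreover, $b_n=n$ for every $n$ if and only if*
$$\frac{C_p}{C_o}\le\frac{\mu}{1-\mu}\cdot\frac{p_a}{1-p_a}.\tag{4}$$

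*Proof:* See Appendix C for part 1 and Appendix D for the rest.

The costs affect only the bounded terms. Even a very large fixed penalty changes the largest retainable backlog by only a bounded number of tasks.

### B. Number of Retainable States

For $y>0$, let $\omega(y)$ be the unique positive solution of
$$y=\omega\,\big(\ell-\Lambda(-1/\omega)\big).\tag{5}$$
Put $A(y)=\log(1+y)$ and $B(y)=\log(1+1/y)$, and define
$$K(c)=\int_0^c\frac{\omega(y)}{y(1+y)}\,dy,\qquad \Phi(c)=A(c)+K(c)\,\Lambda\!\left(\frac{B(c)}{K(c)}\right).$$

**Theorem 3.** *We have $|\mathbb K_N|=\gamma^{N+o(N)}$, where $\log\gamma=\min_{c>0}\Phi(c)$. The constant $\gamma$ depends only on $\mu$ and $p_a$, and*
$$\frac{(1+\mu)^{1+\mu}}{\mu^\mu}<\gamma<4.$$
*It tends to the left bound as $p_a\to0$ and to the right bound as $p_a\to1$.*

*Proof:* See Appendix E.

**Remark 1.** When $\mu+p_a\ge1$, tightening (2) cannot give this exponential saving. Indeed, $k=\max_{t<N}(t-b_t)$ is then $o(N)$. Adding $k$ to all deadlines of the reduced states of dimension $N-k$ gives $4^{N-o(N)}$ states that satisfy every inequality $x_t\le b_t$.

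### C. Tightness Under Sustained Traffic

**Corollary 1.** *Consider common-deadline traffic with a fixed batch-size law and load less than $\mu$. Uniformly in $T\ge N$, there are $\gamma^{N+o(N)}$ non-offloading states, and the largest of them holds $b_{N-1}+O(1)$ tasks. The error terms may depend on the batch-size law.*

*Proof:* Theorem 1 gives $\mathbb K'_{N-r}\subseteq\mathbb U_{N,T}\subseteq\mathbb K_N$. Apply Theorems 2 and 3 to both pairs of costs. □

This covers single arrivals with $p_N<\mu$ and $p_0=1-p_N$, in the notation of [1]. It also covers Poisson batches. With Poisson batches of positive mean, every state can be reached from the empty buffer in $N$ slots, so the lower bounds do not rely on a special initial state.

## VI. Numerical Results

The three parameter sets in [1, Table III] fall into the three regimes of Theorem 2. The table lists rounded values of our formulas for them. These values are for illustration and are not used in any proof.

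| Set in [1] | $\mu$ | $p_a$ | $C_p/C_o$ | $b_n$ | $\gamma$ |
|---|---|---|---|---|---|
| III(b) | 0.3 | 0.4 | 4 | $\beta n-\frac{3}{2\alpha}\log n+O(1)$, with $\beta\approx0.79$, $\alpha\approx2.17$ | $\approx2.55$ |
| III(a) | 0.5 | 0.5 | 3 | $n-\log_2\log n+O(1)$ | $\approx3.14$ |
| III(c) | 0.6 | 0.7 | 2 | exactly $n$, by (4) | $\approx3.46$ |

In the last row, every inequality in (2) is individually tight. Nevertheless, only an exponentially small fraction of the reduced states is retainable.

## VII. Conclusion and Future Research

We identified the best replacement for the reduced states of [1] that is valid for all arrival laws. We then determined its largest backlog and its growth rate. For overloaded traffic, or for traffic with mixed deadlines, our upper bounds still hold but need not be attained. Finding the exact rates for such laws remains open.

## Appendix

Below, $C$ denotes a positive constant that may change from line to line.

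We use the following *rotation principle* twice. If $n$ numbers have a nonnegative sum, then some cyclic rotation of them has all its partial sums nonnegative. It suffices to start just after a minimal partial sum. For i.i.d. steps conditioned on a nonnegative total, all partial sums are therefore nonnegative with probability at least $1/n$.

### Appendix A: Proof of Lemma 1

Run the system without arrivals or offloading. For $t\le\tau$, its state $\mathbf s_t$ satisfies $x_u(\mathbf s_t)=(x_{t+u}(\mathbf s)-S_t)^+$. Whenever $x_0=0$, including when $\mathbf s=\mathbf 0$, we have $W(\mathbf s)=\mathbb E\phi(W(\mathbf s_1))$. The inductions below are on the largest deadline.

The bounds in part 1 follow by induction. They give the comparison when $\mathbf s=\mathbf 0$ or $x_0(\tilde{\mathbf s})>0$. In the other cases, the transition preserves the ordering of the $x_t$, and $\phi$ is increasing, so induction applies.

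Part 2 is an equality when $\mathbf s=\mathbf 0$ or $x_0>0$. It follows in general by induction, because $\phi(a-b)\le a-qb$ for $a,b\ge0$.

For part 3, the inequality $\phi(z)\ge qz$ gives $W(\mathbf s)\ge-\kappa\mathbb Eq^\tau$ by induction. The inequality $\phi(z)\ge z$ shows that $W(\mathbf s_{t\wedge\tau})$ is a supermartingale. Stop it at $\zeta\wedge(N-1)$. If $\zeta=\infty$, the stopped state is empty and has value $C_o$. Otherwise, apply the bound just proved to $\mathbf s_\zeta$. ∎

### Appendix B: Proof of Theorem 1

**Part 1.** Regard states as multisets of tasks. Let $e$ be a task of $\mathbf s$. Let $\mathbf b$ be any submultiset of $\mathbf s$ whose deadlines are all at least that of $e$ and at most $T$. We prove, by induction on $T\ge0$, that
$$\bar J_T(\mathbf s)-\bar J_T(\mathbf s-e)\ge C_o-W(\mathbf b),\tag{6}$$
$$J_T(\mathbf s)-J_T(\mathbf s-e)\ge C_o-\phi(W(\mathbf b)).\tag{7}$$
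For $T=0$ we have $\mathbf b=\mathbf 0$, and all sides vanish.

Let $T\ge1$. If $e$ has deadline 1, the left side of (6) equals $C_p$, and (6) follows from $W\ge-\kappa$. Otherwise the two systems pay the same immediate penalty. Give them the same arrivals and the same processing event. There are three cases.

- *No processing occurs.* The new states differ by $e$, and (7) applies with $\sigma\mathbf b$.
- *Both systems process a task with a smaller deadline than $e$.* The new states differ by $e$, and (7) applies with $\sigma\mathbf b^-$.
- *The larger system processes $e$.* It then still contains $\sigma\mathbf b^-$. If it is nonempty, the new states differ by its most imminent task, and (7) applies with $\sigma\mathbf b^-$. If it is empty, the cost difference is $0=C_o-\phi(W(\mathbf 0))$.

Averaging and using (3) gives (6).

Now let $L$ be optimal for $\mathbf s$. If it offloads a task with the deadline of $e$, the smaller system reaches the same state by offloading $L-1$ tasks. Otherwise all $L$ tasks have smaller deadlines than $e$. The smaller system can then offload the same tasks, and (6) applies to $\bar{\mathbf s}_L$. In both cases,
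$$J^A_T(\mathbf s)-J^A_T(\mathbf s-e)\ge C_o-W(\mathbf b)^+.$$
Averaging this with (6) gives (7).

Finally, let $T\ge N$ and $W(\mathbf s)\le0$. Apply (6) with $\mathbf b=\mathbf s$ and with $e$ the most imminent task. It shows that $L=1$ is at least as good as $L=0$. Hence $\mathbf s\notin\mathbb U_{N,T}$.

**Part 2.** We first consider any common-deadline traffic. Define
$$\Delta_T(\mathbf s)=\bar J_T(\mathbf s)-\bar J_T(\mathbf s^-),\qquad V_T(\mathbf s)=C_o-\max_{L\ge0}\Delta_T(\bar{\mathbf s}_L).$$
Then $V_0=C_o$, $V_T(\mathbf 0)=C_o$, and $V_T(\mathbf s)\le V_T(\mathbf s^-)\le C_o$. If $V_T(\mathbf s)>0$, the objective minimized in (1) is strictly increasing in $L$, so $\mathbf s$ is non-offloading.

Let $L$ be optimal for $\mathbf s^-$. Trying the decisions $L$ and $L+1$ at $\mathbf s$ gives $J_T^A(\mathbf s)-J_T^A(\mathbf s^-)\le C_o-V_T(\mathbf s)^+$. Therefore
$$J_T(\mathbf s)-J_T(\mathbf s^-)\le C_o-\phi(V_T(\mathbf s)).$$

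Suppose $n_1=0$. New tasks join behind all old ones. So, for each feasible $L$, the successor of $\bar{\mathbf s}_L$ is $\mathbf s'$ without its $L$ most imminent tasks. The last inequality and the monotonicity of $V_{T-1}$ then give
$$V_T(\mathbf s)\ge\mathbb E\,\phi(V_{T-1}(\mathbf s'))\qquad(n_1=0,\ T\ge1).\tag{8}$$
When $n_1>0$ and $T\ge1$, we have $\Delta_T(\mathbf s)=C_p$. Induction therefore gives $V_T\ge-\kappa$ everywhere.

Without arrivals, comparing (8) with (3) gives $V_T\ge W$. Together with part 1, this proves part 2.

**Part 3.** Let $a_0,a_1,\dots$ be the batch sizes. By the strong law of large numbers, $\sup_j(a_0+\dots+a_j-S_{j+1})$ is almost surely finite. Also, $S_{j+1+r}$ is $S_r$ plus an independent copy of the process $(S_{j+1})$, and $S_r\to\infty$. We can thus choose $r$ such that
$$\mathbb P\big(a_0+\dots+a_j>S_{j+1+r}\text{ for some }j\ge0\big)\le\frac{C_o}{2C_p}.\tag{9}$$

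For $t\le N-r-1$, let $\mathbf z_t$ be the state formed at the start of slot $t$ by all earlier arrivals, none of them processed. For $\mathbf b$ with deadlines at most $N-r-t$, put
$$\hat V_t(\mathbf b)=\mathbb E\,V_{T-t}(\mathbf b+\mathbf z_t).$$

We first show that $\hat V_t(\mathbf 0)\ge C_o/2$. Run the system from $\mathbf z_t$ without offloading. Stop when it is empty, when the horizon ends, or when a task has deadline 1. By (8), $V$ is a supermartingale up to this time. Its final value is $C_o$ in the first two cases and at least $-\kappa$ in the third.

In the third case, suppose the task arrived in slot $j$. Every available service in slots $t,\dots,j+N-1$ was used on batches $0,\dots,j$, and these services did not suffice. There are at least $j+1+r$ such slots, so (9) bounds the probability of this case. Hence $\hat V_t(\mathbf 0)\ge C_o/2$.

If $\mathbf b\ne\mathbf 0$ has no task with deadline 1, the next service goes to $\mathbf b$. Since $\phi$ is convex, (8) and Jensen's inequality give
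$$\hat V_t(\mathbf b)\ge\mu\,\phi\big(\hat V_{t+1}(\sigma\mathbf b^-)\big)+(1-\mu)\,\phi\big(\hat V_{t+1}(\sigma\mathbf b)\big).$$
By induction, $\hat V_0=V_T$ dominates the solution of (3) with boundary values $C_o/2$ and $-\kappa$, on states with deadlines at most $N-r$. That solution defines $\mathbb K'$. ∎

### Appendix C: Proof of Theorem 2, Part 1

Let $\mathbb Q_v$ be the law under which the steps of $S_t$ are Bernoulli($v$), and put $X_t=S_t-vt$. On the first $t$ steps,
$$d\mathbb P/d\mathbb Q_v=\exp\big(-tI(v)-I'(v)X_t\big).\tag{10}$$

**A ballot estimate.** For $z,y\ge0$, uniformly for $v$ in a compact subset of $(0,1)$,
$$\mathbb Q_v\big(z+X_j\ge0\ \forall j\le t,\ \ z+X_t\in[y,y+1)\big)\le\frac{C(1+z)(1+y)}{(1+t)^{3/2}}.\tag{11}$$
This estimate is standard; see, for example, [13]. We recall the argument because we need the uniformity.

For $t\ge1$ and $z\le\sqrt t$, let $\nu$ be the exit time of $z\pm X$ from $[0,\sqrt t]$. The variable $1+z\pm X_\nu$ lies in $[0,\sqrt t+2]$ and has mean $1+z$. So the exit is at the top with probability at most $(1+z)/\sqrt t$. Wald's second identity gives $v(1-v)\mathbb E\nu\le(\sqrt t+2)(1+z)$. By Markov's inequality, $z\pm X$ thus stays nonnegative for $t$ steps with probability at most $C(1+z)/\sqrt t$. This bound is trivial for $z>\sqrt t$.

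Apply it to the first third of the path in (11), and to the reversed last third started from $y+1$. Given those steps, the middle third must have one prescribed sum, which has probability at most $C/\sqrt t$. This proves (11).

**Upper bound.** Let
$$g(n)=\beta n-\tfrac3{2\alpha}\log(n+1)+R.$$
We show by induction on $n$ that, if $R$ is large enough, then $W_n(m)\le0$ for all $m\ge g(n)$. In this argument, $C$ does not depend on $R$ or $n$.

Put $v=\beta-\frac{3\log(n+1)}{2\alpha n}$ and $\alpha'=I'(v)$. Choose $n_0$ so that $v>\mu$ and $\alpha'\ge\alpha/2$ for $n\ge n_0$. Take $R$ so large that $g(n)>n$ for $n<n_0$. The claim holds for these $n$, because retainable states are reduced.

Let $n\ge n_0$. By the convexity of $I$,
$$e^{-nI(v)}\le q^n(n+1)^{3/2}.\tag{12}$$
By the convexity of $g$, we have $g(u)\le R+vu$ for $0\le u\le n$. For $u<n$, the induction hypothesis therefore gives $W_u(m')^+=0$ whenever $z:=R+vu-m'\le0$.

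Iterating the inequality $W_u(m')^+\le\mathbb E\,W_{u-1}(m'-S_1)^+$ now yields
$$W_u(m')^+\le C_o\,\mathbb P\big(z+X_j\ge0\ \forall j\le u,\ \ z+X_u\ge R\big).$$
Apply (10), and sum (11) over $y=R,R+1,\dots$. With $\varepsilon_R=(1+R)e^{-\alpha R/2}$, we obtain
$$W_u(m')^+\le C\varepsilon_R\,(1+z^+)\,e^{\alpha'z-uI(v)}\,(1+u)^{-3/2}.\tag{13}$$

Next, unroll (3) using $\phi(w)=qw+p_aw^+$ and $W_0=-\kappa+(C_p/C_o)W_0^+$. This gives
$$W_n(m)\le-\kappa q^n+C\sum_{t=1}^nq^t\,\mathbb E\,W_{n-t}(m-S_t)^+.$$
Let $m\ge g(n)=R+vn$. In the $t$-th term we then have $z\le X_t\le t$. Also, $\mathbb Ee^{\alpha'X_t}=e^{-tI(v)}$ and $n+1\le(1+t)(1+n-t)$. So (12) and (13) give
$$W_n(m)\le q^n\Big(-\kappa+C\varepsilon_R\sum_{t\ge1}q^t(1+t)^{5/2}\Big).$$
This is negative once $R$ exceeds a constant independent of $n$, which completes the induction.

**Lower bound.** For large $n$, put $m=\lfloor\beta n-\frac3{2\alpha}\log n\rfloor$ and $v=m/n$. Then $I'(v)\ge\alpha/2$ and $I(v)=\ell-\frac{3\log n}{2n}+O(1/n)$. Hence
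$$e^{-tI(v)}=\Theta\big(q^t\,n^{3t/(2n)}\big)\qquad\text{uniformly for }0\le t\le n.\tag{14}$$

Let $d_t=\min(t,n-t)$. For a constant $t_0\ge1$, set $\psi_t=0$ if $d_t<t_0$, and $\psi_t=\frac4\alpha\log(1+d_t)$ otherwise. Let $\zeta$ be the first $t\le n$ with $X_t<\psi_t$, and let $\zeta=\infty$ if there is none.

Let $E$ be the event that $X_j\ge0$ for all $j\le n$ and $X_n=0$. The rotation principle and Stirling's formula give $\mathbb Q_v(E)\ge n^{-3/2}/C$. Splitting the path at time $t$ and applying (11) twice gives
$$\mathbb Q_v(E,\ X_t<\psi_t)\le C(1+\psi_t)^3(1+d_t)^{-3/2}\,n^{-3/2}.$$
Only times with $d_t\ge t_0$ contribute. Fix $t_0$ so large that the sum over these times is at most $\mathbb Q_v(E)/2$. By (10) and (14),
$$\mathbb P(\zeta=\infty)\ge q^n/C.\tag{15}$$

For $t<n$, the event $\zeta>t$ requires a nonnegative path that ends at height at least $\psi_t$. Using (10), (11), (14), and $n^{t/n}\le1+t$, we get
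$$q^{-t}\,\mathbb P(\zeta>t)\le C(1+\psi_t)e^{-\alpha\psi_t/2}\le C\,\frac{1+\log(1+d_t)}{(1+d_t)^2}.$$
Since $\zeta\ge1$, it follows that
$$\sum_{t=1}^nq^{-t}\,\mathbb P(\zeta=t)\le C.\tag{16}$$

Now consider $m$ tasks with $n+r$ opportunities each. Then $\tau\in\{n+r,\infty\}$. Moreover $\zeta\le\tau$, because $\zeta=\infty$ implies $S_n\ge m$. Part 3 of Lemma 1, with (15) and (16), gives
$$W_{n+r}(m)\ge q^n\,(C_o/C-C\kappa q^r).$$
This is positive for a sufficiently large constant $r$. Thus $b_{n+r}\ge m$ for all large $n$. ∎

### Appendix D: Proof of Theorem 2, Remaining Parts

Put $w_n(k)=q^{-n}W_n(n-k)$ and $\chi(w)=\max(w,w/q)$. Then (3) becomes
$$w_n(k)=\mu\,\chi(w_{n-1}(k))+(1-\mu)\,\chi(w_{n-1}(k-1)).\tag{17}$$
Here $w_0(k)=C_o$ for $k\ge0$, and $w_n(k)=-\kappa$ for $k<0$. The values $w_n(k)$ are at least $-\kappa$ and are nondecreasing in $k$. Also, $w_k(k)=C_oq^{-k}$.

By (17), once $w_n(k)$ is nonpositive, it remains so as $n$ grows. With $t_k=\min\{n:w_n(k)\le0\}$, we therefore have
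$$n-b_n=\min\{k\ge0:t_k>n\}.\tag{18}$$
In particular, $n-b_n$ is nondecreasing.

**The case $\mu>q$.** If $w_{n-1}(k)>0$, then
$$w_n(k)\ge(\mu/q)\,w_{n-1}(k)-(1-\mu)\kappa,$$
with equality for $k=0$. This affine map has slope greater than one, and its fixed point is $w^*=(1-\mu)\kappa q/(\mu-q)$. If $C_oq^{-k}\ge w^*$, then $t_k=\infty$. This holds for large $k$, which proves part 3.

For $k=0$, we have $t_0=\infty$ exactly when $C_o\ge w^*$, and this rearranges to (4). If instead $\mu\le q$, then (4) fails, and parts 1 and 2 show that $b_n<n$ for large $n$.

**The case $\mu=q$.** For $1\le n\le t_k$, (17) reads
$$w_n(k)-w_{n-1}(k)=(1-\mu)\,\chi(w_{n-1}(k-1)).\tag{19}$$
Let $M_k=\sup_nw_n(k)$. Clearly $M_0$ and $t_0$ are finite.

For $k\ge1$, the increments (19) are positive only when $n\le t_{k-1}$. Hence $M_k\le C_o+t_{k-1}M_{k-1}/q$.

After time $t_{k-1}$, the recursion (17) is linear at all indices below $k$, and the values there are nonpositive. Thus
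$$w_{t_{k-1}+j}(k-1)\le-\kappa\,\mathbb P(j-S_j\ge k)\le-\kappa/2\qquad\text{for }j\ge2k/(1-\mu).$$
The last step is Markov's inequality for the time of the $k$-th unavailable service. By (19), $t_k\le t_{k-1}+C(k+M_k)$. So $Z_k=\max(t_k,M_k,k+2)$ satisfies $Z_k\le CZ_{k-1}^2$, which gives $\log t_k=O(2^k)$.

Conversely, (19) shows that a positive value falls by at most $\kappa$ per step. Thus $t_k\ge M_k/\kappa$. For the same reason, $w_n(k-1)\ge M_{k-1}/2$ for at least $M_{k-1}/(2\kappa)$ values of $n$. Summing (19) up to $t_{k-1}\le t_k$ gives
$$M_k\ge(1-\mu)M_{k-1}^2/(4\kappa).$$
Since $M_k\ge C_oq^{-k}\to\infty$, this implies $\log M_k=\Omega(2^k)$. Hence $\log t_k=\Theta(2^k)$, and (18) proves part 2. ∎

### Appendix E: Proof of Theorem 3

**Preliminaries.** The right side of (5) tends to 0 as $\omega\to0$. Its derivative is $\ell+I(\Lambda'(-1/\omega))$, which exceeds $\ell$ and is strictly decreasing. So $\omega(y)$ is well defined, smooth, increasing, and strictly convex, with $\omega(0)=0$. Using also $\Lambda(\theta)\ge\mu\theta$, we have
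$$\omega'(y)<1/\ell,\qquad \ell\,\omega(y)\le y\le\ell\,\omega(y)+\mu.\tag{20}$$

Equation (5) says that $q\,\mathbb Ee^{-S_1/\omega(y)}=e^{-y/\omega(y)}$. Chernoff's bound therefore gives, for $y>0$ and real $z$,
$$q^t\,\mathbb P(S_t\le z)\le\exp\Big(-\frac{yt-z}{\omega(y)}\Big).\tag{21}$$
For integers $z\ge0$, this is sharp up to a factor $t+1$:
$$q^t\,\mathbb P(S_t\le z)\ge\frac1{t+1}\,\inf_{y>0}\exp\Big(-\frac{yt-z}{\omega(y)}\Big).\tag{22}$$
Indeed, if $z<\mu t$, the infimum is $q^te^{-tI(z/t)}$, and $\mathbb P(S_t=z)\ge e^{-tI(z/t)}/(t+1)$. If $z\ge\mu t$, the infimum is $q^t$, and $S_t$ has a mode that is at most $z$.

**Upper bound.** Fix $0<y_1<\dots<y_k=c$ with $k\ge2$. Constants may now depend on these points. Put
$$\tilde K=\sum_{j<k}\omega(y_j)\int_{y_j}^{y_{j+1}}\frac{dy}{y(1+y)},\qquad\theta=B(c)/\tilde K.$$
Let $N$ be so large that $\log(NC_o/\kappa)\ge\theta$, and put $n=N-1$. For $\mathbf s\in\mathbb K_N$ with $m$ tasks, define
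$$h=\big(\theta m-n\Lambda(\theta)-\log(NC_o/\kappa)\big)^+,\qquad t_j=\lfloor h\,\omega'(y_j)\rfloor\quad(1\le j<k).$$
We claim that $t_j\le n$ and
$$x_{t_j}\le1+c+y_jt_j-h\,\omega(y_j).\tag{23}$$

This is clear if $h=0$, so let $h>0$. For $t\le n$, part 2 of Lemma 1 gives
$$\kappa q^t\,\mathbb P(S_t\le x_t-1)\le\kappa\,\mathbb Eq^\tau<C_o\,\mathbb P(S_n\ge m)\le\kappa e^{-h}/N.$$
By (22), whenever $x_t\ge1$ there is a $y'>0$ such that
$$x_t-1<y't-h\,\omega(y').\tag{24}$$

The assumption $h>0$ implies $m-1>\mu n$. Then (24) at $t=n$, together with (20), gives $h<\ell n$. Hence $t_j\le n$.

Put $t^*=h\omega'(y_j)$. By convexity,
$$y't_j-h\omega(y')\le y't^*-h\omega(y')\le y_jt^*-h\omega(y_j).$$
The last expression is nonnegative, and $t^*<t_j+1$. So (23) holds whether or not $x_{t_j}=0$.

Now set $t_0=0$, $t_k=n$, and $z_j=x_{t_j}$. The vector $(z_1,\dots,z_k)$ has at most $N^k$ possible values, and $z_k=m$ determines all the $t_j$.

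The number of ways to distribute $z$ tasks over $t$ deadlines is the coefficient of $u^z$ in $(1-u)^{-t}$. Taking $u=y/(1+y)$ bounds it by $e^{tA(y)+zB(y)}$ for every $y>0$. Use $y_j$ on the block $(t_{j-1},t_j]$ and sum by parts. For given $(z_j)$, the logarithm of the number of states is at most
$$nA(c)+mB(c)-\sum_{j=1}^{k-1}\int_{y_j}^{y_{j+1}}\frac{yt_j-z_j}{y(1+y)}\,dy.$$
By (23) and the choice of $\theta$, this is at most
$$nA(c)+mB(c)-h\tilde K+O(1)\le n\big[A(c)+\tilde K\Lambda(B(c)/\tilde K)\big]+O(\log N).$$
Let $N\to\infty$, and then refine the partition of $[0,c]$ so that $\tilde K\to K(c)$. This gives
$$\limsup_{N\to\infty}N^{-1}\log|\mathbb K_N|\le\inf_{c>0}\Phi(c).\tag{25}$$

**The extremal profile.** For $c>0$, put $v=\Lambda'(B(c)/K(c))\in(\mu,1)$, and now let $h=I(v)$. The continuous function $c-h\omega(c)-v$ is negative for $c\le\mu$. It is positive for large $c$, since $h\to0$ and $\omega(c)\le c/\ell$. Fix $c$ such that
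$$c-h\,\omega(c)=v.$$
Then $\Phi(c)=A(c)+vB(c)-hK(c)$. Since $v>\mu$, (20) gives $h<\ell$, and hence $h\omega'<1$. Define
$$f(u)=\max_{0\le y\le c}\,\big(yu-h\,\omega(y)\big),\qquad0\le u\le1.$$
This function is convex and nondecreasing, with $f(0)=0$ and $f(1)=v$. In particular, $f(u)\le vu$. For $0<y<c$, we have $f'(u)>y$ exactly when $u>h\omega'(y)$.

Let $H(y)=A(y)+yB(y)$, so that $H(0)=0$ and $H'=B$. Integration by parts gives
$$\begin{aligned}
\int_0^1H(f'(u))\,du&=\int_0^cB(y)\big(1-h\omega'(y)\big)\,dy\\
&=H(c)-hB(c)\omega(c)-hK(c)=\Phi(c).
\end{aligned}\tag{26}$$

**Lower bound.** Put $k=\lfloor\sqrt N\rfloor-1$ and $n=k^2$. For $j=1,\dots,k$, take
$$z_j=\lfloor nf(j/k)\rfloor-\lfloor nf((j-1)/k)\rfloor$$
tasks, and give each of them any number of opportunities in $\{(j+1)k+1,\dots,(j+2)k\}$. All deadlines are then at most $N$. By Stirling's formula and (26), the number of resulting states is
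$$\prod_{j=1}^k\binom{z_j+k-1}{z_j}=\exp\Big(k\sum_{j=1}^kH(z_j/k)+O(k\log k)\Big)=e^{N\Phi(c)+o(N)}.$$
Each of these states satisfies
$$x_t\le n\,f\big(\min\{(t-k)^+,n\}/n\big).\tag{27}$$
We show that they are all retainable when $N$ is large.

Let $\zeta$ be the first $t\le n$ with $S_t<vt$, and let $\zeta=\infty$ if there is none. By (27), $x_t\le v\min(t,n)$, so $\zeta\le\tau$. The rotation principle gives
$$\mathbb P(\zeta=\infty)\ge\frac1n\,\mathbb P(S_n=\lceil vn\rceil)\ge\frac{e^{-nh}}{Cn^2}.$$

Consider the event $\{\zeta=t,\ \tau=t'\}$ with $t\le t'<\infty$. It implies the two independent events
$$S_{t-1}\ge v(t-1),\qquad S_{t'}-S_t\le x_{t'}-vt.$$
By Chernoff's bound, the first has probability at most $e^{-(t-1)h}$.

The event also requires $x_{t'}\ge1$. So, by (27), some $y\in(0,c]$ satisfies $x_{t'}\le y(t'-k)-nh\omega(y)$. Since $f(1)=v$, we also have $v-y\ge-h\omega(y)$. Then (21) and (20) give
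$$q^{t'-t}\,\mathbb P(S_{t'}-S_t\le x_{t'}-vt)\le\exp\Big(-\frac{yk+nh\omega(y)+(v-y)t}{\omega(y)}\Big)\le q^ke^{-(n-t)h}.$$
Sum over the at most $N^2$ pairs $(t,t')$ and apply part 3 of Lemma 1:
$$W(\mathbf s)\ge e^{-nh}\Big(\frac{C_o}{Cn^2}-\kappa e^hN^2q^k\Big).$$
This is positive for large $N$, because $k\sim\sqrt N$. Thus $\liminf N^{-1}\log|\mathbb K_N|\ge\Phi(c)$. Together with (25), this shows that $c$ minimizes $\Phi$ and proves the formula for $\gamma$.

**Bounds on $\gamma$.** For $\theta>0$ we have $\mu\theta<\Lambda(\theta)<\theta$. Hence $\Phi(1)<\log4$, and $\Phi(c)>A(c)+\mu B(c)\ge H(\mu)$ for every $c$. These are the two stated bounds.

As $p_a\to0$, (20) gives $K(c)\to\infty$ for each $c>\mu$. So $\Phi(c)\to A(c)+\mu B(c)$, and letting $c\downarrow\mu$ gives the first limit.

For the second limit, use $K(c)\le A(c)/\ell$, $\Lambda(\theta)\ge\theta+\log\mu$, and $A+B\ge\log4$. For large $\ell$, they give $\Phi\ge(1+\ell^{-1}\log\mu)\log4$. This tends to $\log4$ as $p_a\to1$. ∎

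## References

[1] K. Doan, W. Araujo, E. Kranakis, I. Lambadaris, Y. Viniotis, and W. Shin, "Optimal task offloading with firm deadlines for mobile edge computing systems," arXiv:2506.09180, 2025.

[2] K. Doan, W. Araujo, E. Kranakis, I. Lambadaris, and Y. Viniotis, "Optimal task offloading policy in edge computing systems with firm deadlines," arXiv:2210.15855, 2022.

[3] D. B. Rosenfield, "Disposal of excess inventory," *Oper. Res.*, vol. 37, 1989.

[4] Q. Li and P. Yu, "Multimodularity and its applications in three stochastic dynamic inventory problems," *Manuf. Serv. Oper. Manag.*, vol. 16, 2014.

[5] Q. Li, P. Yu, and X. Wu, "Managing perishable inventories in retailing: Replenishment, clearance sales, and segregation," *Oper. Res.*, vol. 64, 2016.

[6] P. Dupuis and H. Wang, "Optimal stopping with random intervention times," *Adv. Appl. Probab.*, vol. 34, 2002.

[7] L. Addario-Berry and B. Reed, "Minima in branching random walks," *Ann. Probab.*, vol. 37, 2009.

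[8] Y. Hu and Z. Shi, "Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees," *Ann. Probab.*, vol. 37, 2009.

[9] M. Bramson, "Minimal displacement of branching random walk," *Z. Wahrsch. Verw. Gebiete*, vol. 45, 1978.

[10] F. M. Dekking and B. Host, "Limit distributions for minimal displacement of branching random walks," *Probab. Theory Related Fields*, vol. 90, 1991.

[11] M. Bramson, "Maximal displacement of branching Brownian motion," *Comm. Pure Appl. Math.*, vol. 31, 1978.

[12] J. Berestycki, É. Brunet, and B. Derrida, "Exact solution and precise asymptotics of a Fisher-KPP type front," arXiv:1705.08416, 2017.

[13] E. Aïdékon and Z. Shi, "The Seneta–Heyde scaling for the branching random walk," *Ann. Probab.*, vol. 42, 2014.
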